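\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Consistent Cost Functions for Resource Graph Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a resource graph game, players choose sets of resources, and the cost of a resource may depend on the loads of all resources. A set of cost functions is consistent if all games using it have a pure Nash equilibrium. Harks, Klimm, and Matuschke determined the consistent sets among those that are closed under composition (disjoint union of resource sets). We give short, self-contained proofs of both of their characterizations.
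\begin{enumerate}
\item With unweighted players, consistency means that the cost of every resource with positive load is a function of its own load plus a linear function of the other loads, with symmetric coefficients. We obtain necessity from one matching-pennies game and one identity. The restriction to positive load is missing from the original statement and cannot be dropped.
\item With weighted players and continuous costs, consistency means that all cost functions are affine with a symmetric matrix, or that all are separable and exponential with a common rate. We obtain necessity from the first result, the same game, and a linear recurrence. The Harks--Klimm theorem on weighted congestion games, on which the original proof rests, is not used.
\end{enumerate}
\end{abstract}

\section{Introduction}

When selfish agents share roads, machines, or communication links, it is natural to ask whether they can settle on deterministic choices from which nobody wants to deviate. The options open to the agents change from one instance to the next, while the way in which load turns into cost is a property of the infrastructure. One therefore looks for conditions on the costs alone under which a pure Nash equilibrium always exists.

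The \emph{resource graph games} of Jiang et al.~\cite{JCL17} are a general setting for this question. Each player~$i$ selects a feasible subset of $m$ resources, written as a vector $\vec x_i \in \{0,1\}^m$. These vectors add up to a load vector $\vec x$, and player~$i$ pays $\vec x_i^\top \vec c(\vec x)$, where $c_r(\vec x)$ is the cost of resource~$r$. Two familiar models arise by restricting the costs or the strategies.

\begin{example}[Congestion games]
If $\vec c$ is separable, that is, if each $c_r$ is a function of $x_r$ alone, we recover the games of Rosenthal~\cite{Ros73}.
\end{example}

\begin{example}[Action graph games]
If every strategy consists of one resource, we recover the games of Jiang et al.~\cite{JLB11}. They contain the local effect games of Leyton-Brown and Tennenholtz~\cite{LT03}.
\end{example}

Harks, Klimm, and Matuschke~\cite{HKM20} found out how far one can go beyond separable costs, under the assumption that cost functions may be composed by placing their resource sets side by side. The purpose of this paper is to prove their characterizations more simply. All numbered references to~\cite{HKM20}, and all comparisons with it, concern the arXiv version of July 2020.

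\subsection{Our results}

We work with the \emph{externality} that one player imposes on another, that is, the change in the cost of the latter when the former joins. Our only construction is a game on a $2\times 2$ board (Lemma~\ref{lem:board}). It shows that if equilibria always exist, then two players can never rank two ways of meeting each other in strictly opposite orders. Let $\C$ be a set of cost functions that is closed under composition.
\begin{enumerate}
\item Theorem~\ref{thm:unweighted} states that all unweighted games with costs in $\C$ have a pure Nash equilibrium if and only if every $\vec c \in \C$ satisfies
\[
c_r(\vec x) = f_r(x_r) + (\vec A\vec x)_r \qquad \text{whenever } x_r \geq 1
\]
for some functions $f_r$ and a symmetric matrix $\vec A$. The condition $x_r \geq 1$ is a necessary correction to~\cite[Theorem~1]{HKM20}; see Remark~\ref{rem:zero}. The original proof of necessity~\cite[Lemmas~2--7]{HKM20} analyzes three games, derives four functional equations for the first and second differences of $\vec c$, and combines them in two inductions. In our proof, the board shows that externalities are symmetric. Writing out this symmetry for a player on one resource and a player on two resources gives the theorem (Lemma~\ref{lem:unweighted-necessary}).

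\item Theorem~\ref{thm:weighted} treats weighted players and continuous cost functions. Here equilibria always exist if and only if all of $\C$ is affine with symmetric matrices, or all of $\C$ is separable and exponential with a common rate. The original proof repeats the three constructions with weights and then invokes, through a further reduction, the characterization for weighted congestion games by Harks and Klimm~\cite{HK12}. We need no further game and no outside result. Rescaling Theorem~\ref{thm:unweighted} determines the interaction between resources, and the board with weights $h$ and $2h$ gives a recurrence that determines the rest. The characterization of~\cite{HK12} for continuous costs and arbitrarily many players is thereby reproved as the separable case.
\end{enumerate}

\subsection{Related work}

Both theorems are due to Harks et al.~\cite{HKM20}. So is the idea of letting two players with two strategies each compete on four copies of the resources, with dummy players supplying a background load. Their three games are, up to labeling, instances of our board. What we add is the analysis of the board for arbitrary strategies and weights in terms of externalities, the cancellation in Lemma~\ref{lem:unweighted-necessary}, and the direct route from there to the weighted theorem.

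Harks and Klimm~\cite{HK12} prove that a set of continuous separable costs guarantees equilibria for weighted players exactly when it consists of affine functions or of exponential functions with a common rate. They also obtain sharper statements, for instance for two and for three players, which we do not reprove. Lemma~\ref{lem:line} uses their idea of forming integer combinations of cost functions by copying resources. Harks, Klimm, and M\"ohring~\cite{HKM11} show that the same two families are the ones that guarantee weighted potentials. Identifying these families through a recurrence along arithmetic progressions, as in Lemma~\ref{lem:solve}, is also a technique from this line of work.

The potential functions that we use for sufficiency are known, and are included for completeness. They come from Rosenthal~\cite{Ros73} for separable costs, from Leyton-Brown and Tennenholtz~\cite{LT03}, Fotakis et al.~\cite{FKS05}, and Harks et al.~\cite{HKM20} for linear terms, and from Panagopoulou and Spirakis~\cite{PS06} and Harks et al.~\cite{HKM11} for exponential costs. Symmetry of externalities is the four-cycle condition of Monderer and Shapley~\cite{MS96} for exact potentials, applied to two players who may each enter or stay out. Gopalakrishnan et al.~\cite{GMW14} show for cost sharing games that guaranteed existence of equilibria likewise forces a potential.

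\section{Preliminaries}

Let $R=[m]=\{1,\dots,m\}$ be the set of resources and let $\vec 1_r \in \R^m$ be the unit vector of $r \in R$. A \emph{weighted resource graph game} has a player set $N=[n]$ and a cost function $\vec c : \R_{\geq 0}^m \to \R^m$. Player~$i$ has a weight $w_i>0$ and a non-empty strategy set $X_i \subseteq \{0,w_i\}^m$. A profile $x=(\vec x_1,\dots,\vec x_n)$ in $X = X_1 \times \dots \times X_n$ has the load vector $\vec x=\sum_{i \in N} \vec x_i$, with entries $x_r$, and the private costs
\[
\pi_i(x) = \vec x_i^\top \vec c(\vec x).
\]
The game is \emph{unweighted} if all weights equal~$1$, and then the domain of $\vec c$ is taken to be $\Z_{\geq 0}^m$. We write $(\vec y,x_{-i})$ for the tuple obtained from $x$ by replacing $\vec x_i$ with $\vec y$. A profile $x$ is a \emph{pure Nash equilibrium} if no player~$i$ has a strategy $\vec y \in X_i$ with $\pi_i(\vec y,x_{-i})<\pi_i(x)$.

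The \emph{composition} of cost functions $\vec c$ on $m$ resources and $\vec c'$ on $m'$ resources is the cost function $(\vec c \oplus \vec c')(\vec x,\vec x') = (\vec c(\vec x),\vec c'(\vec x'))$ on $m+m'$ resources. Throughout, $\C$ is a non-empty set of cost functions, whose numbers of resources may differ. It is \emph{closed under composition} if $\vec c \oplus \vec c' \in \C$ for all $\vec c,\vec c' \in \C$, including $\vec c=\vec c'$. It is \emph{consistent} for unweighted (weighted) games if every unweighted (weighted) resource graph game with cost function in $\C$ has a pure Nash equilibrium.

We use two standard observations. First, any vector $\vec z$ in the domain of $\vec c$ can be installed as a fixed \emph{background load} by dummy players who have only one strategy. On each resource $r$ with $z_r>0$, we place $z_r$ such players in the unweighted case, and one of weight $z_r$ in the weighted case. Second, suppose that a function $P$ and constants $\lambda_i>0$ satisfy
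\begin{equation}\label{eq:potential}
P(x) - P(\vec 0,x_{-i}) = \lambda_i\, \pi_i(x) \qquad \text{for all } x \in X \text{ and } i \in N.
\end{equation}
Since $P(\vec 0,x_{-i})$ does not depend on the strategy of player~$i$, every minimizer of $P$ on the finite set $X$ is then a pure Nash equilibrium.

\section{Games with unweighted players}

We begin with the characterization for unit weights, where cost functions are defined on integer load vectors.

\begin{theorem}[{cf.~\cite[Theorem~1]{HKM20}}]\label{thm:unweighted}
For a set $\C$ of cost functions that is closed under composition, the following are equivalent.
\begin{enumerate}
\item $\C$ is consistent for unweighted games.
\item Every $\vec c : \Z_{\geq 0}^m \to \R^m$ in $\C$ admits functions $f_1,\dots,f_m : \Z_{\geq 0} \to \R$ and a symmetric matrix $\vec A \in \R^{m\times m}$ with
\begin{equation}\label{eq:form}
c_r(\vec x) = f_r(x_r) + (\vec A \vec x)_r \qquad \text{for all } r \in [m] \text{ and } \vec x \in \Z_{\geq 0}^m \text{ with } x_r \geq 1.
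\end{equation}
\end{enumerate}
Consequently, the functions of the form~\eqref{eq:form} make up the unique maximal composition-closed set that is consistent for unweighted games.
\end{theorem}

The last sentence follows from the equivalence, since composition preserves the form~\eqref{eq:form}: take a block diagonal matrix.

\begin{remark}\label{rem:zero}
No player ever pays a value $c_r(\vec x)$ with $x_r=0$. Statement~2 says that $\vec c(\vec x) = (f_1(x_1),\dots,f_m(x_m))^\top + \vec A\vec x$ up to these irrelevant values. In~\cite{HKM20} this formula is stated without exception, but it has to be read in the present sense. Indeed, let $m=2$ and $c_2 \equiv 0$, and let $c_1(\vec x)$ equal $x_2$ if $x_1=0$ and $0$ otherwise. Under any composition of copies of $\vec c$, all private costs vanish, so these compositions form a consistent set. Yet $c_1(x_1,1)-c_1(x_1,0)$ depends on $x_1$, which the unrestricted formula forbids.
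\end{remark}

\subsection{Proof of Theorem~\ref{thm:unweighted}: 2.\ $\Rightarrow$ 1.}

Sufficiency follows by adding a quadratic term to Rosenthal's potential.

\begin{lemma}\label{lem:unweighted-sufficient}
Every unweighted game whose cost function has the form~\eqref{eq:form}, with $\vec A$ symmetric, has a pure Nash equilibrium.
\end{lemma}

\begin{proof}
Let
\[
Q(x) = \sum_{1 \leq j \leq k \leq n} \vec x_j^\top \vec A \vec x_k
\qquad\text{and}\qquad
P(x) = Q(x) + \sum_{r \in R}\sum_{\ell=1}^{x_r} f_r(\ell).
\]
As $\vec A$ is symmetric, the terms of $Q$ that involve player~$i$ add up to $\vec x_i^\top \vec A \vec x$. Replacing $\vec x_i$ with $\vec 0$ removes these terms from $P$, and also the term $f_r(x_r)$ for each resource $r$ used by~$i$. Each such resource has $x_r \geq 1$, so the total removed is $\pi_i(x)$. Thus \eqref{eq:potential} holds with $\lambda_i=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unweighted}: 1.\ $\Rightarrow$ 2.}

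Suppose that a player uses $\vec u$ on top of a background load $\vec z$, and a second player joins with $\vec v$. The cost of the first player changes by the \emph{externality}
\[
E_{\vec z}(\vec u,\vec v) = \vec u^\top \bigl[\vec c(\vec z+\vec u+\vec v) - \vec c(\vec z+\vec u)\bigr].
\]
The next definition and lemma allow arbitrary weights, so that we can use them again in Section~\ref{sec:weighted}. In the present section, $w_1=w_2=1$.

\begin{definition}
An \emph{encounter} for the weights $w_1,w_2$ is a tuple $(\vec c,\vec z,\vec u,\vec v)$, where $\vec c \in \C$ has some number $m$ of resources, $\vec z$ lies in the domain of $\vec c$, $\vec u \in \{0,w_1\}^m$, and $\vec v \in \{0,w_2\}^m$. Its \emph{externality pair} is $\bigl(E_{\vec z}(\vec u,\vec v),\, E_{\vec z}(\vec v,\vec u)\bigr) \in \R^2$, computed with respect to $\vec c$.
\end{definition}

If the two players strictly disagree on which of two encounters is better, they can be made to play matching pennies.

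\begin{lemma}\label{lem:board}
Let $\C$ be closed under composition. Assume that $\C$ is consistent for unweighted games and $w_1=w_2=1$, or that $\C$ is consistent for weighted games and $w_1,w_2>0$. Then any two externality pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ for the weights $w_1,w_2$ satisfy
\[
(\alpha-\alpha')(\beta-\beta') \geq 0.
\]
\end{lemma}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|}
\hline
$(\vec c,\vec z,\vec u,\vec v)$ & $(\vec c',\vec z',\vec u',\vec v')$\\ \hline
$(\vec c',\vec z',\vec u',\vec v')$ & $(\vec c,\vec z,\vec u,\vec v)$\\ \hline
\end{tabular}
\hspace{1.5cm}
\begin{tabular}{|c|c|}
\hline
$(\alpha,\beta)$ & $(\alpha',\beta')$\\ \hline
$(\alpha',\beta')$ & $(\alpha,\beta)$\\ \hline
\end{tabular}
\caption{The board (left) and the resulting private costs up to additive constants (right). Player~1 picks a row and player~2 picks a column.}
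\label{fig:board}
\end{figure}

\begin{proof}
Let the pairs belong to the encounters $(\vec c,\vec z,\vec u,\vec v)$ and $(\vec c',\vec z',\vec u',\vec v')$. Arrange four disjoint resource sets as the cells of a $2\times2$ board, as in Figure~\ref{fig:board}. Each diagonal cell has cost function $\vec c$ and background load $\vec z$, and each off-diagonal cell has cost function $\vec c'$ and background load $\vec z'$. The overall cost function is $\vec c \oplus \vec c' \oplus \vec c' \oplus \vec c \in \C$. Player~1, of weight $w_1$, picks a row and uses $\vec u$ in its diagonal cell and $\vec u'$ in its other cell. Player~2, of weight $w_2$, picks a column and uses $\vec v$ in its diagonal cell and $\vec v'$ in its other cell.

Without player~2, player~1 would pay $K_1=\vec u^\top \vec c(\vec z+\vec u) + (\vec u')^\top \vec c'(\vec z'+\vec u')$ in either row. Likewise, without player~1, player~2 would pay the same amount $K_2$ in either column. The chosen row and column share exactly one cell, and different cells do not interact. Hence the two players pay $(K_1+\alpha,K_2+\beta)$ if the shared cell is diagonal, and $(K_1+\alpha',K_2+\beta')$ if it is not. Each of them can switch between these two outcomes by deviating alone. By consistency there is an equilibrium. If its shared cell is diagonal, then $\alpha \leq \alpha'$ and $\beta \leq \beta'$. Otherwise, $\alpha' \leq \alpha$ and $\beta' \leq \beta$.
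\end{proof}

We now compare an encounter with its mirror image, which completes the proof of Theorem~\ref{thm:unweighted}.

\begin{lemma}\label{lem:unweighted-necessary}
If $\C$ is closed under composition and consistent for unweighted games, then every $\vec c \in \C$ has the form~\eqref{eq:form} with $\vec A$ symmetric.
\end{lemma}

\begin{proof}
If the encounter $(\vec c,\vec z,\vec u,\vec v)$ has the pair $(\alpha,\beta)$, then $(\vec c,\vec z,\vec v,\vec u)$ has the pair $(\beta,\alpha)$. Lemma~\ref{lem:board} gives $-(\alpha-\beta)^2 \geq 0$, so
\begin{equation}\label{eq:symmetry}
E_{\vec z}(\vec u,\vec v) = E_{\vec z}(\vec v,\vec u) \qquad \text{for all } \vec z \in \Z_{\geq 0}^m \text{ and } \vec u,\vec v \in \{0,1\}^m.
\end{equation}
In particular, the quantities
\[
a_{r,s}(\vec z) := E_{\vec z}(\vec 1_r,\vec 1_s) = c_r(\vec z+\vec 1_r+\vec 1_s) - c_r(\vec z+\vec 1_r)
\]
satisfy $a_{r,s}(\vec z)=a_{s,r}(\vec z)$. Let $r,s,t \in [m]$ with $t \neq s$, where $r$ may coincide with $s$ or $t$. By the definition of $E_{\vec z}$,
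\begin{align*}
E_{\vec z}(\vec 1_r,\vec 1_s+\vec 1_t) &= a_{r,s}(\vec z) + a_{r,t}(\vec z+\vec 1_s),\\
E_{\vec z}(\vec 1_s+\vec 1_t,\vec 1_r) &= a_{s,r}(\vec z+\vec 1_t) + a_{t,r}(\vec z+\vec 1_s).
\end{align*}
The first line is a telescoping sum, and the second lists the cost changes on $s$ and on $t$. By~\eqref{eq:symmetry}, the left-hand sides agree, and so do the last terms. Therefore
\[
a_{r,s}(\vec z+\vec 1_t) = a_{r,s}(\vec z) \qquad \text{whenever } t \neq s.
\]
Since $a_{r,s}=a_{s,r}$, the same holds whenever $t \neq r$. For $r \neq s$, every $t$ meets one of these two conditions, so $a_{r,s}(\vec z)$ is a constant $a_{r,s}$.

Thus, as long as $x_r \geq 1$, each additional unit of load on a resource $s \neq r$ changes $c_r(\vec x)$ by $a_{r,s}(\vec x-\vec 1_r)=a_{r,s}$. Starting from the load vector $x_r \vec 1_r$, we get
\begin{equation}\label{eq:split}
c_r(\vec x) = c_r(x_r \vec 1_r) + \sum_{s \neq r} a_{r,s}\, x_s .
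\end{equation}
This is~\eqref{eq:form} with $f_r(\ell)=c_r(\ell\, \vec 1_r)$ and the symmetric matrix that has off-diagonal entries $a_{r,s}$ and zero diagonal.
\end{proof}

\section{Games with weighted players}\label{sec:weighted}

We turn to arbitrary weights. Cost functions are now assumed to be continuous on $\R_{\geq 0}^m$, so no exception for unused resources is needed.

\begin{theorem}[{\cite[Theorem~2]{HKM20}}]\label{thm:weighted}
A set $\C$ of continuous cost functions that is closed under composition is consistent for weighted games if and only if at least one of the following holds.
\begin{enumerate}
\item Every $\vec c \in \C$ has the form $\vec c(\vec x) = \vec A\vec x+\vec b$ with a symmetric matrix $\vec A$ and a vector $\vec b$.
\item For one $\phi \in \R$ common to all of $\C$, every $\vec c \in \C$ has the form $c_r(\vec x) = a_r e^{\phi x_r}+b_r$ for all $r$, with real constants $a_r,b_r$.
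\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:weighted}: 1.\ or 2.\ $\Rightarrow$ consistency}

As before, it suffices to write down a potential.

\begin{lemma}\label{lem:weighted-sufficient}
Every weighted game whose cost function has one of the two forms in Theorem~\ref{thm:weighted} has a pure Nash equilibrium.
\end{lemma}

\begin{proof}
In the affine case, take $Q$ as in the proof of Lemma~\ref{lem:unweighted-sufficient}. Then $P(x)=Q(x)+\vec b^\top \vec x$ satisfies~\eqref{eq:potential} with $\lambda_i=1$. This also covers the exponential case with $\phi=0$. For $\phi \neq 0$, let
\[
\lambda_i = \frac{1-e^{-\phi w_i}}{\phi\, w_i}>0
\qquad\text{and}\qquad
P(x) = \frac1\phi \sum_{r \in R} a_r e^{\phi x_r} + \sum_{j \in N} \lambda_j\, \vec b^\top \vec x_j .
\]
Replacing $\vec x_i$ with $\vec 0$ subtracts $\lambda_i w_i (a_r e^{\phi x_r}+b_r)$ from $P$ for each resource $r$ used by~$i$. This is~\eqref{eq:potential}.
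\end{proof}

\subsection{Proof of Theorem~\ref{thm:weighted}: consistency $\Rightarrow$ 1.\ or 2.}

In this subsection, $\C$ consists of continuous functions, is closed under composition, and is consistent for weighted games. Players of different weights cannot exchange their roles, so \eqref{eq:symmetry} is not available for them. The following lemma takes its place.

\begin{lemma}\label{lem:line}
For fixed weights $w_1,w_2>0$, all externality pairs lie on one line through the origin.
\end{lemma}

\begin{proof}
The set $M$ of these pairs contains $(0,0)$, as we may take $\vec u=\vec v=\vec 0$. It is closed under addition, because the pair of the encounter $(\vec c \oplus \vec c',(\vec z,\vec z'),(\vec u,\vec u'),(\vec v,\vec v'))$ is the sum of the pairs of its two parts. Every integer linear combination of elements of $M$ is therefore a difference of two elements of $M$. By Lemma~\ref{lem:board}, it avoids the open quadrant $\{(\alpha,\beta) : \alpha>0>\beta\}$. Clearing denominators shows the same for rational combinations. But if $M$ contained two linearly independent vectors, their rational combinations would be dense in $\R^2$.
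\end{proof}

Next we reduce the problem to functions of one variable, all of which obey the same recurrence.

\begin{lemma}\label{lem:recurrence}
\leavevmode
\begin{itemize}
\item[(a)] Every $\vec c \in \C$ satisfies~\eqref{eq:split} for all $r$ and all $\vec x \in \R_{\geq 0}^m$, with constants $a_{r,s}=a_{s,r}$ for $r \neq s$.
\item[(b)] Let $\F$ consist of the functions $\ell \mapsto c_r(\ell\,\vec 1_r)$ and $\ell \mapsto a_{r,s}\,\ell$ on $\R_{\geq 0}$ that appear in~(a), taken over all $\vec c \in \C$. For every $h>0$ there is $q \in \R$ such that
\begin{equation}\label{eq:recurrence}
f(\ell+2h)-f(\ell+h) = q\,\bigl(f(\ell+h)-f(\ell)\bigr) \qquad \text{for all } f \in \F \text{ and } \ell \geq h.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix an integer $k \geq 1$. Up to a positive factor in the private costs, an unweighted game with cost function $\vec y \mapsto \vec c(\vec y/k)$ is a game with cost function $\vec c$ in which all weights are $1/k$. These rescaled functions, for $\vec c \in \C$, thus form a composition-closed set that is consistent for unweighted games. By Theorem~\ref{thm:unweighted}, equation~\eqref{eq:split} holds with symmetric coefficients for all $\vec x \in \frac1k \Z_{\geq 0}^m$ with $x_r>0$. Inserting $\vec x=\vec 1_r+\vec 1_s$ gives $a_{r,s}=c_r(\vec 1_r+\vec 1_s)-c_r(\vec 1_r)$, which does not depend on $k$. So \eqref{eq:split} holds for all rational $\vec x \geq \vec 0$ with $x_r>0$, and by continuity on all of $\R_{\geq 0}^m$.

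(b) For $f \in \F$ and $\ell \geq h$, write $d=f(\ell+h)-f(\ell)$ and $d'=f(\ell+2h)-f(\ell+h)$. Then
\[
\bigl(h\,(d+d'),\; 2h\,d'\bigr)
\]
is an externality pair for the weights $h,2h$. Indeed, for $f(\ell)=c_r(\ell\,\vec 1_r)$ it is the pair of the encounter $(\vec c,(\ell-h)\vec 1_r,h\vec 1_r,2h\vec 1_r)$. For $f(\ell)=a_{r,s}\ell$ it equals $(2h^2a_{r,s},2h^2a_{r,s})$, which by~(a) is the pair of $(\vec c,\vec 0,h\vec 1_r,2h\vec 1_s)$.

The linear map $(d,d') \mapsto (h(d+d'),2hd')$ is invertible. By Lemma~\ref{lem:line}, all vectors $(d,d')$ therefore lie on one line through the origin. If this line has an equation $d'=qd$, we are done. Otherwise $d=0$ for all $f$ and all $\ell \geq h$. Replacing $\ell$ with $\ell+h$ then shows that $d'=0$ as well, and any $q$ will do.
\end{proof}

It remains to solve the recurrence. Let $g_0(\ell)=\ell$, and let $g_\phi(\ell)=e^{\phi \ell}$ for $\phi \neq 0$. Each $g_\phi$ is injective and satisfies the recurrence in~\eqref{eq:recurrence} with $q=e^{\phi h}$.

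\begin{lemma}\label{lem:solve}
There is $\phi \in \R$ such that every $f \in \F$ equals $a\,g_\phi+b$ for some $a,b \in \R$.
\end{lemma}

\begin{proof}
We may assume that some $f^* \in \F$ is not constant. Let $h=1/k$ for an integer $k \geq 1$. By continuity, $f^*$ is not constant on $\{2h,3h,\dots\}$ once $k$ is large enough, and we consider only such~$k$.

Let $p$ be the factor that Lemma~\ref{lem:recurrence}(b) provides for the step $h/2$. For $\ell \geq h$, the increment $f(\ell+h)-f(\ell)$ is the sum of two increments over intervals of length $h/2$, and a shift by $h$ multiplies each of them by $p^2$. So \eqref{eq:recurrence} holds for the step $h$ with $q=p^2$. Moreover $q \neq 0$, since otherwise $f^*$ would be constant on $\{2h,3h,\dots\}$. Hence $q=e^{\phi h}$ for some $\phi \in \R$.

Given $f \in \F$, choose $a,b$ such that $f=a\,g_\phi+b$ at the points $h$ and $2h$. Both sides obey the same recurrence, so they agree on the whole grid $\{h,2h,3h,\dots\}$, which contains $1$, $2$, and $3$. For $f^*$ we have $a \neq 0$, and thus
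\[
e^{\phi} = \frac{f^*(3)-f^*(2)}{f^*(2)-f^*(1)}.
\]
This shows that $\phi$ does not depend on $k$. Neither do $a$ and $b$, since they are determined by $\phi$, $f(1)$, and $f(2)$. Every positive rational number lies on the grid for some large $k$, so $f=a\,g_\phi+b$ on $\R_{\geq 0}$ by continuity.
\end{proof}

To finish the proof of Theorem~\ref{thm:weighted}, take $\phi$ from Lemma~\ref{lem:solve} and recall that every $\vec c \in \C$ satisfies~\eqref{eq:split}. If $\phi=0$, then each $c_r(x_r\vec 1_r)$ is affine in $x_r$. As $a_{r,s}=a_{s,r}$, statement~1 holds. If $\phi \neq 0$, then each $c_r(x_r\vec 1_r)$ has the form $a_re^{\phi x_r}+b_r$. Each linear function $\ell \mapsto a_{r,s}\ell$ also has the form $ae^{\phi\ell}+b$, which forces $a_{r,s}=0$. Hence statement~2 holds. \qed

\begin{thebibliography}{99}

\bibitem{FKS05}
D.~Fotakis, S.~Kontogiannis, and P.~Spirakis.
Selfish unsplittable flows.
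\emph{Theoretical Computer Science}, 348:226--239, 2005.

\bibitem{GMW14}
R.~Gopalakrishnan, J.~R. Marden, and A.~Wierman.
Potential games are necessary to ensure pure Nash equilibria in cost sharing games.
\emph{Mathematics of Operations Research}, 39(4), 2014. arXiv:1402.3610.

\bibitem{HK12}
T.~Harks and M.~Klimm.
On the existence of pure Nash equilibria in weighted congestion games.
\emph{Mathematics of Operations Research}, 37(3):419--436, 2012.

\bibitem{HKM20}
T.~Harks, M.~Klimm, and J.~Matuschke.
Pure Nash equilibria in resource graph games.
arXiv:2007.09017, July 2020. Journal version: \emph{Journal of Artificial Intelligence Research}, 72:185--213, 2021.

\bibitem{HKM11}
T.~Harks, M.~Klimm, and R.~H. M\"ohring.
Characterizing the existence of potential functions in weighted congestion games.
\emph{Theory of Computing Systems}, 49(1):46--70, 2011.

\bibitem{JCL17}
A.~X. Jiang, H.~Chan, and K.~Leyton-Brown.
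Resource graph games: A compact representation for games with structured strategy spaces.
In \emph{Proc.\ AAAI}, 2017.

\bibitem{JLB11}
A.~X. Jiang, K.~Leyton-Brown, and N.~A.~R. Bhat.
Action-graph games.
\emph{Games and Economic Behavior}, 71(1):141--173, 2011.

\bibitem{LT03}
K.~Leyton-Brown and M.~Tennenholtz.
Local-effect games.
In \emph{Proc.\ IJCAI}, 2003.

\bibitem{MS96}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem{PS06}
P.~N. Panagopoulou and P.~G. Spirakis.
Algorithms for pure Nash equilibria in weighted congestion games.
\emph{ACM Journal of Experimental Algorithmics}, 11, 2006.

\bibitem{Ros73}
R.~W. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2:65--67, 1973.

\end{thebibliography}

\end{document}
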